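# The detection boundary for linear hypotheses on high dimensional functional covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imaging studies record a curve at each of many locations. Questions about whole regions are then linear hypotheses $C\beta(s)=t(s)$ that involve many functional coefficients at once. We study which departures from such a hypothesis can be detected in the sparse generalized functional linear model. The covariate distribution is unknown, no minimal signal condition is imposed, and the hypothesis may involve far more curves than there are subjects. With $k$ active curves and $N$ basis coefficients per curve, the squared minimax separation over matrices of rank $r$ and leverage $\ell$ is, up to logarithmic factors,
$$n^{-1}\min\big\{\sqrt{rN},\ \ k\ell^{2/3}N^{1/2}+k\ell^{1/2}N^{1/4},\ \ \ell k^{3/2}N^{1/2}+\ell k^2\big\}.$$
We also derive the boundary for smooth, infinite dimensional coefficients, and the boundary of each individual matrix in which a curve enters a bounded number of contrasts. The middle term is a new regime. It is attained by screening sets of curves and then projecting on a few columns of $C$. For statistics of low order, the exponent $2/3$ deteriorates to $1/2$.

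## 1 Introduction

Testing in functional regression is well understood when there is one predictor. Hilgert et al. (2013) derive minimax tests in the linear model, and Shang and Cheng (2015) treat generalized models. With many predictors, Xue and Yao (2021) test whether a group of coefficient functions vanishes. Jin and Jiang (2024) consider the general linear hypothesis $C\beta(s)=t(s)$. Following Shi et al. (2019), they leave the $m$ tested curves unpenalized and use a Wald statistic with $rN$ degrees of freedom, where $r$ is the number of contrasts and $N$ is the number of basis functions. Their theory requires $m=o(\sqrt n)$ and gives no lower bound on the detectable alternatives. They ask how fast $m$ may grow while power is retained, and how many basis functions are needed.

Minimax theory under sparsity is available for two kinds of hypothesis. The first is a diagonal $C$, which is signal detection (Baraud, 2002; Ingster et al., 2010; Gayraud and Ingster, 2012; Chhor et al., 2024). The second is one contrast of scalar coefficients (Collier et al., 2017; Cai and Guo, 2017), for which Xie and Huang (2025, 2026) recently allowed arbitrary loadings. To our knowledge, the boundary for many contrasts with many loadings each is unknown even for scalar coefficients.

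Such hypotheses arise in the magnetoencephalography application of Jin and Jiang (2024), where $X_j(s)$ is the power spectrum at location $j$. Suppose that the analysis is run on individual sources rather than on regional averages. One may then ask whether the total effect of each region vanishes, or equals that of its mirror image. Every row of $C$ now involves many curves, most of which are inactive. A Wald test pays for the noise of all of them. Screening removes that noise, but it also removes weak curves whose effects may add up.

Our solution has two steps. We first screen sets of curves rather than single curves. We then show that the combined effect of the curves that were missed lies close to the span of a few columns of $C$, and we learn that span. Balancing the two steps produces the exponent $2/3$.

Our contributions are as follows. First, for every $C$ and $t$ we construct a test, and a confidence interval for the distance to the null hypothesis, whose accuracy depends on $C$ only through its rank and leverage. Second, we prove a lower bound for every $C$, which shows that this dependence is optimal up to logarithms. Third, we find the boundary of each individual matrix with boundedly many nonzero entries per column, whatever the entries are. Fourth, we show that statistics of logarithmic order can miss the boundary by a polynomial factor.

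Several ingredients come from earlier work. Collier and Dalalyan (2019) scan subsets to estimate the sum of sparse mean vectors, and our screening step is related to theirs. For one contrast with equal loadings, our least favorable prior is a version of the sparse spiked model, whose detection thresholds are known (Berthet and Rigollet, 2013; Brennan et al., 2018). The debiasing weights follow Javanmard and Montanari (2014), and the selection rules are in the spirit of Lepski (1991). Lemma 1 is a column selection bound of a known type (Boutsidis et al., 2014), which we prove by the barrier method of Batson et al. (2012). The combination of screening and projection, the resulting rates for composite hypotheses and the matching lower bounds are new.

Section 2 gives the model and the test, and Section 3 states the theorems. Section 4 works out examples and Section 5 concludes. All proofs are in the supplementary sections A and B.

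**Notations:** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\xi\|_{\psi_i}=\sup_{j\ge1}j^{-1/i}(E|\xi|^j)^{1/j}$. The matrix $C_S$ is $C$ with the columns outside $S$ set to zero. The orthogonal projection on the span of the columns indexed by $A$ is $P_A$, and $P_A^\perp=I-P_A$. We put $\Lambda=\log(nd)$. The constants $c,K$, and those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the quantities $\psi,\kappa,a,\omega$ introduced below. Throughout, $n$ exceeds such a constant.

## 2 Model, Estimation, and Test Statistic

### 2.1 Problem formulation

We observe independent copies of $(Y,X,Z)$, where $X=(X_1,\dots,X_d)^T$ consists of curves on $[0,1]$ and $Z\in\mathbb R^q$. We write the sample size as $7n$ and split the sample into folds $0,\dots,6$ of size $n$. Given the covariates, $Y$ has density $\exp\{y\eta-\psi(\eta)\}$ with respect to a fixed measure, where
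$$\eta=\alpha^TZ+\int_0^1\beta(s)^TX(s)\,ds .$$

Fix an orthonormal system $\{\varphi_{gl}:1\le l\le N_g\}$, arranged in levels $g$, and scales $\lambda_g>0$. All curves lie in the closed span of the system. Write
$$X_j=\sum_{g,l}\lambda_gx_{jgl}\varphi_{gl},\qquad \theta_{jgl}=\lambda_g\int_0^1\beta_j\varphi_{gl},\qquad \Theta_g=(\theta_{jgl})_{j,l}\in\mathbb R^{d\times N_g}.$$
Then $\eta=\langle x,\theta\rangle$ with $x=(Z,(x_{jgl}))$ and $\theta=(\alpha,(\theta_{jgl}))$. In the parameter space, $\|\alpha\|\le1$, $\|\Theta_g\|_F^2\le E_g$ for all $g$, and at most $k\le d$ of the $\beta_j$ are nonzero.

Let $C\ne0$ be an $r\times d$ matrix with $r\le d$. Its $m$ nonzero columns correspond to the tested curves. For a known $t=(t_1,\dots,t_r)^T$, let $t^{(g)}$ be the matrix with entries $\lambda_g\int t_i\varphi_{gl}$. Given weights $w_g$, put
$$\|C\beta-t\|_w^2=\sum_gw_g\|C\Theta_g-t^{(g)}\|_F^2,$$
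and assume $\|t\|_w<\infty$. We treat two settings together.

* **Vector setting.** There is one level, with $N_0=N$ and $\lambda_0=E_0=w_0=1$. Scalar coefficients correspond to $N=1$.
* **Functional setting.** For $g\ge0$, $N_g=2^g$, $\lambda_g=2^{-ag}$ and $E_g=2^{-2\bar\omega g}$, where $a>1/2$, $\omega>0$ and $\bar\omega=a+\omega$. Thus $\beta$ has smoothness $\omega$. We take either $w_g=1$, the prediction norm, or $w_g=\lambda_g^{-2}$, the $L^2$ norm. We set $\nu=4\bar\omega/(4\bar\omega+1)$ in the first case and $\nu=4\omega/(4\bar\omega+1)$ in the second.

We test
$$H_0:C\beta=t\qquad\text{against}\qquad H_1:\|C\beta-t\|_w\ge\rho .$$
The minimax separation $\rho(C,t)$ is the infimum of the $\rho$ for which some test has maximal type I and type II errors summing to at most $1/2$. The maxima run over the parameter space and over all covariate laws satisfying Condition (C2) below.

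We call $C$ an *$(r,\ell)$-matrix* if $\|C\|\le1$, its rank is at most $r$, and every column has squared norm at most $\ell\le1$. Any hypothesis can be written with orthonormal rows. The smallest admissible $\ell$ is then the largest leverage $(C^TC)_{jj}$, which lies between $r/m$ and $1$.

### 2.2 Parameter estimation

Let $G$ be the first level with $\sum_{g>G}E_g\le1/n$. Put $J=\sum_{g\le G}N_g$ and $p_0=q+k(J+\Lambda)$. Let $x^\circ$ and $\theta^\circ$ be $x$ and $\theta$ with the levels above $G$ removed. On fold 0 we compute
$$\hat\theta\in\arg\min_\vartheta\sum_i\{\psi(\langle x_i^\circ,\vartheta\rangle)-Y_i\langle x_i^\circ,\vartheta\rangle\},$$
where $\|\vartheta\|\le2$ and $\vartheta$ has at most $k$ active curves. Let $\mathcal K$ be the set of unit vectors in $\mathbb R^{q+dJ}$ with at most $2k$ active curves.

Fix $g\le G$, $h\ge1$ and a matrix $L$ with $d$ columns. Let $\bar L$ be the linear map $\theta^\circ\mapsto L\Theta_g$, whose values we regard as vectors. Its rank is $R=N_g\operatorname{rank}(L)$. Let the $R$ columns of $U$ be an orthonormal basis of its row space.

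Consider another fold, with responses $\mathbf Y$ and design $\mathbf X$ whose rows are the $x_i^\circ$. Put $W=\operatorname{diag}\{\psi''(\mathbf X\hat\theta)\}$. Let $V$ be the $R\times n$ matrix of least Frobenius norm such that
$$\|V\|\le\frac{K_1}{\sqrt n},\qquad \sup_{v\in\mathcal K}\|(VW\mathbf X-U^T)v\|\le K_1\sqrt{\frac{R+h+p_0}{n}},\tag{1}$$
where $K_1$ is a large constant. Set $V=0$ if (1) is infeasible. Our estimator of $L\Theta_g$ is
$$\hat\mu(L)=\bar L\hat\theta+\bar LUV\{\mathbf Y-\psi'(\mathbf X\hat\theta)\}.$$
Two folds give two such estimators, $\hat\mu_1$ and $\hat\mu_2$. We estimate $\|\sum_iL_i\Theta_g-t^{(g)}\|_F$ by
$$T_h(L_1,\dots,L_M;t^{(g)})=\Big\langle\sum_i\hat\mu_1(L_i)-t^{(g)},\ \sum_i\hat\mu_2(L_i)-t^{(g)}\Big\rangle_+^{1/2}.$$
We abbreviate $T_h(L;0)$ to $T_h(L)$.

### 2.3 Selection algorithm

For an integer $u\ge1$ define
$$\tau_u=\min\Big(1,\frac{k\ell}{u}\Big),\qquad f_g(u)=\frac{k\sqrt{\ell\tau_uN_g}+k\tau_u}{n},\qquad F_g(u)=\min\{f_g(u),\tau_uE_g\}.$$
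The rates in this paper are
$$\phi_g(r,\ell)=\max_{1\le u\le k\wedge\sqrt r}\min\Big\{\frac{u\sqrt{N_g}}{n},F_g(u)\Big\},\qquad \Phi(r,\ell)=\sup_gw_g\phi_g(r,\ell).\tag{2}$$

Let $C$ be an $(r,\ell)$-matrix. By Lemma 1, for each $u$ and each $S$ with $|S|\le k$ we can fix $A(S)\subset S$ such that
$$|A(S)|\le u-1,\qquad \|R_S\|^2\le2\tau_u,\qquad\text{where } R_S=P_{A(S)}^\perp C_S.\tag{3}$$
The following algorithm replaces $C$, at level $g$, by a sum $L_1+L_2$ that has small bias and small variance.

**Algorithm 1.**

1. If $g>G$, return $(0,0)$. Otherwise let $u$ be the smallest integer in $[1,k\wedge\sqrt r]$ with $F_g(u)\le2u\sqrt{N_g}/n$. If there is none, return $(C,0)$.
2. *Screening, on folds 1 and 2.* If $\tau_uE_g\le f_g(u)$, put $\hat S=\emptyset$. Otherwise choose $\hat S$, with $|\hat S|\le k$, to minimize
$$\max\{T_{5k\Lambda}(R_S):|S|\le k,\ S\cap\hat S=\emptyset\}.$$
3. *Projection, on folds 3 and 4.* If $u=1$, put $\tilde A=\emptyset$. Otherwise choose $\tilde A$, with $|\tilde A|\le u-1$, to minimize
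$$\max_{|A|\le u-1}T_{5(u-1)\Lambda}\big((P_{\tilde A\cup A}-P_{\tilde A})(C-C_{\hat S})\big).$$
4. With $\hat A=\tilde A\cup A(\hat S)$, return $L_1=P_{\hat A}C$ and $L_2=P_{\hat A}^\perp C_{\hat S}$.

### 2.4 Test statistic

For $g\le G$, compute $T^{(g)}=T_{5\Lambda}(L_1,L_2;t^{(g)})$ on folds 5 and 6. For $g>G$, put $T^{(g)}=\|t^{(g)}\|_F$. The test statistic is
$$T=\Big\{\sum_gw_g(T^{(g)})^2\Big\}^{1/2}.$$
We reject $H_0$ when $T>K\Lambda\sqrt{\Phi(r,\ell)}$, with $K$ as in Theorem 1.

## 3 Theoretical properties

### 3.1 Conditions

The following conditions are assumed in all results.

* **(C1)** $\psi\in C^4(\mathbb R)$, $\psi''>0$, and $|\psi''|,|\psi'''|,|\psi''''|\le\kappa$, where $\kappa\ge1$.
* **(C2)** For every finitely supported $v$, $E\langle x,v\rangle^2\ge\|v\|^2/\kappa$ and $\|\langle x,v\rangle\|_{\psi_2}\le\kappa\|v\|$.
* **(C3)** $p_0=q+k(J+\Lambda)\le\sqrt n$.

Condition (C1) covers the Gaussian and logistic models. It implies that $Y-\psi'(\eta)$ is conditionally sub-Gaussian. Condition (C2) allows dependence within and between curves, and the basis need not diagonalize their covariance. It concerns the scores after division by $\lambda_g$, so it is compatible with a trace class covariance. Condition (C3) is the usual square root sparsity condition of debiased inference. Here $J=N$ in the vector setting, and $J\asymp n^{1/(2\bar\omega)}$ in the functional setting, so that $k$ may grow polynomially when $\bar\omega>1$. There is no condition on $m$, on the size of the nonzero coefficients, or on the sparsity of an inverse covariance.

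### 3.2 The boundary in terms of rank and leverage

We first show that $T$ estimates the distance to the null hypothesis.

**Theorem 1.** *For every $(r,\ell)$-matrix $C$, every $t$ and every parameter, with probability $1-O(1/n)$,*
$$\big|T-\|C\beta-t\|_w\big|\le K\Lambda\sqrt{\Phi(r,\ell)} .$$
*Hence both errors of the test are $O(1/n)$ when $\rho>2K\Lambda\sqrt{\Phi(r,\ell)}$.*

The theorem also gives a confidence interval for the effect size. The lower bound uses the following notion. A *$(\xi,b,r')$-pattern* of $C$ consists of $r'$ distinct rows and, for each such row $i$, a set $B_i$ of $b$ columns, such that the $B_i$ are disjoint and $|C_{ij}|\ge\xi$ for $j\in B_i$. Put
$$\Psi(C)=\max\{\xi^2b\,\Phi(r',1/b):\ C\text{ has a }(\xi,b,r')\text{-pattern}\}.$$

**Theorem 2.** *For every matrix $C$, $\rho(C,0)^2\ge c\Psi(C)$. This holds even if the coordinates of $x$ are known to be independent standard normal. Consequently, if $b=1/\ell$ is an integer and $rb\le d$, then*
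$$c\,\Phi(r,\ell)\le\sup_{C,t}\rho(C,t)^2\le K\Lambda^2\Phi(r,\ell),$$
*where $C$ ranges over the $(r,\ell)$-matrices. The lower bound is attained at $t=0$ by the block matrix $C^{r,b}=b^{-1/2}I_r\otimes1_b^T$, padded with zero columns.*

We next evaluate the boundary.

**Corollary 1.** *(i) In the vector setting,*
$$n\,\Phi(r,\ell)\asymp\min\big\{\sqrt{rN},\ \ k\ell^{2/3}N^{1/2}+k\ell^{1/2}N^{1/4},\ \ \ell k^{3/2}N^{1/2}+\ell k^2\big\}.$$
*For $N=1$ this is of order $\min\{\sqrt r,\ k\sqrt\ell,\ k^2\ell\}$.*

*(ii) In the functional setting, suppose that $k^{2\bar\omega+1}\le n$. If $\nu\ge1/2$, which always holds for the prediction norm, then*
$$n^\nu\,\Phi(r,\ell)\asymp\min\big\{r^{\nu/2},\ \ r^{\nu-1/2}(k\ell)^{1-\nu},\ \ k^\nu\ell^{(1+\nu)/3},\ \ \ell k^{1+\nu/2}\big\}.$$
*If $\nu<1/2$, then $n^\nu\Phi(r,\ell)\asymp\min\{r^{\nu/2},(k\ell)^\nu,(k\ell)^{1-\nu},\ell k^{1+\nu/2}\}$.*

In (i), the first term is the rate of a Wald test, and the third is obtained by screening alone ($u=1$). The second uses both steps of Algorithm 1. When $N\ge k$, it is of the smallest order throughout the range $\ell^{-2/3}\le k\le\sqrt r\,\ell^{-2/3}$.

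**Remark 1.** Jin and Jiang (2024) allow all tested curves to be active, which corresponds to $m\le k$. In that case every $C$ with orthonormal rows has $\rho(C,0)^2$ between $c\Phi(r,1)$ and $K\Lambda^2\Phi(r,1)$. In the functional setting $\Phi(r,1)\asymp(\sqrt r/n)^\nu$, and the critical number of basis functions is of order $(n^2/r)^{1/(4\bar\omega+1)}$.

### 3.3 The boundary of an individual hypothesis

In most designed comparisons a curve enters only a few contrasts. The lower bound of Theorem 2 is then sharp for the matrix at hand. No normalization of $C$ is needed.

**Theorem 3.** *Suppose that each column of $C$ has at most $\Delta$ nonzero entries. For every $t$ there is a statistic $T'$ such that $|T'-\|C\beta-t\|_w|\le K\Delta\Lambda^3\sqrt{\Psi(C)}$ with probability $1-O(1/n)$, for every parameter. Hence*
$$c\,\Psi(C)\le\rho(C,0)^2\le\sup_t\rho(C,t)^2\le K\Delta^2\Lambda^6\,\Psi(C).$$

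### 3.4 Statistics of low order

Algorithm 1 searches over subsets, and the next result gives evidence that such a search is needed. A statistic has *order $Q$* if it is a sum of functions of at most $Q$ observations each, all square integrable when $\theta=0$. This includes polynomials of degree $Q$ and U-statistics of order $Q$. The failure of such statistics for $Q$ of logarithmic size is commonly taken as evidence of computational hardness (Brennan et al., 2021).

**Theorem 4.** *In the vector setting let $C=C^{r,b}$, $\ell=1/b$ and*
$$\Phi_{\rm low}=n^{-1}\sqrt N\,\min\{\sqrt r,\ k\ell^{1/2},\ k^2\ell\}.$$

*(i) Let $x$ be standard normal. For every $Q\ge1$ there is a prior $\pi$ on the parameters with $\|C\beta\|_w^2\ge c\Phi_{\rm low}/\sqrt Q$ such that every statistic $H$ of order $Q$ satisfies*
$$|E_\pi H-E_0H|\le(\operatorname{var}_0H)^{1/2}.$$
*The subscript $0$ refers to $\theta=0$.*

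*(ii) Steps 2 and 3 of Algorithm 1 can be replaced by rankings of single curves and single rows, so that $|T-\|C\beta-t\|_w|^2\lesssim\Lambda\Phi_{\rm low}$ with probability $1-O(1/n)$.*

For $N=1$ we have $\Phi_{\rm low}\asymp\Phi$. The gap therefore appears only when the coefficients are vectors or functions.

## 4 Examples

All rates in this section are up to powers of $\Lambda$.

*Symmetry at each location.* Comparing $r$ curves with their mirror images corresponds to $C=2^{-1/2}(I_r,-I_r)$. In the functional setting the squared boundary is $\{(k\wedge\sqrt r)/n\}^\nu$. Once $r\ge k^2$, further comparisons cost only logarithmic factors.

*One weighted contrast.* Let $C$ be a single row whose absolute entries, in decreasing order, are $c_1\ge c_2\ge\cdots$. In the vector setting, Theorem 3 gives the squared boundary
$$\frac1n\max_b\,c_b^2\min\{b\sqrt N,\ k^{3/2}\sqrt N+k^2\},\qquad\text{or equivalently}\qquad\frac{\sqrt N}{n}\sum_{j\le k^{3/2}+k^2/\sqrt N}c_j^2 .$$
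For $N=1$ this agrees with the ultra-sparse rate of Xie and Huang (2026), which involves about $k^2$ loadings. For $N\ge k$, only about $k^{3/2}$ loadings matter.

*Regional totals.* Take $k$ regions of $k$ sources each, so that $C=C^{k,k}$, and let $N\ge k$. The Wald rate, the screening rate and $\Phi_{\rm low}$ all equal $k^{1/2}\sqrt N/n$. The minimax rate is $k^{1/3}\sqrt N/n$.

## 5 Conclusion and discussion

Under sparsity, the number of curves in a linear hypothesis is limited only through $\log d$. The detectable alternatives are governed by rank and leverage in the worst case, and by $\Psi(C)$ when each curve enters few contrasts.

The bounds match only up to logarithmic factors. For an individual matrix with dense columns, we do not show that Theorems 1 and 2 match. The procedure uses known bounds on sparsity, smoothness and $\kappa$, and its critical value is conservative. We make no claim that the pilot estimator or the weights in (1) can be computed in polynomial time. The boundary beyond Condition (C3) remains open.

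# Supplementary material

## A Some useful lemmas

We use four standard facts (Vershynin, 2018). In each, $h\ge1$.

* **(F1)** The mean of $n$ i.i.d. variables with bounded $\psi_1$ norm is within $O(\sqrt{h/n}+h/n)$ of its expectation, with probability $1-2e^{-h}$.
* **(F2)** The unit sphere of $\mathbb R^R$ has a $1/4$-net of size at most $9^R$. The supremum of a linear or bilinear form over unit spheres is at most twice its maximum over such nets.
* **(F3)** Let $\varepsilon$ have independent centered coordinates with bounded $\psi_2$ norms. For fixed $v$ and $M$, with probability $1-4e^{-h}$, we have $|v^T\varepsilon|\lesssim\|v\|\sqrt h$ and $|\varepsilon^TM\varepsilon-E\varepsilon^TM\varepsilon|\lesssim\|M\|_F\sqrt h+\|M\|h$.
* **(F4)** Over a class of events of VC dimension $v$, empirical frequencies are uniformly within $O(\sqrt{(v+h)/n})$ of the probabilities, with probability $1-e^{-h}$.

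The set $\mathcal K$ is a union of at most $d^{2k}$ spheres of dimension at most $q+2kJ$. Their nets have total size $e^{O(p_0)}$.

**Lemma 1.** *For every matrix $M$ and integer $j\ge0$ there is a set $A$ of at most $j$ columns of $M$ with $\|P_A^\perp M\|^2\le2\|M\|_F^2/(j+2)$.*

*Proof.* Assume $\|M\|_F=1$ and put $H_A=P_A^\perp MM^TP_A^\perp$. We show by induction on $j$ that some $A$ with $|A|\le j$ satisfies, with $z=j/2$,
$$I-zH_A\succ0,\qquad \operatorname{tr}\{H_A(I-zH_A)^{-1}\}\le1.\tag{4}$$
This gives $\|H_A\|\le1/(1+z)$, which is the claim. For $j=0$ take $A=\emptyset$.

Suppose that (4) holds. We may assume $H=H_A\ne0$. Let $y_i$ be the eigenvalues of $H(I-zH)^{-1}$, so that $\sum y_i\le1$. Then $B=I-(z+1/2)H$ is positive definite, and $HB^{-1}$ has eigenvalues $y_i'=y_i/(1-y_i/2)$. These satisfy
$$\sum y_i'\le2,\qquad y_i'-y_i=y_iy_i'/2\le y_i'^2/2 .$$

Let $v$ be a nonzero column of $P_A^\perp M$. The compression of $B$ to $v^\perp$ is positive definite. Its inverse, extended by zero, is $B^{-1}-B^{-1}vv^TB^{-1}/(v^TB^{-1}v)$. After we add this column to $A$ and increase $z$ by $1/2$, the trace in (4) therefore equals
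$$\sum_iy_i'-\frac{v^TB^{-1}HB^{-1}v}{v^TB^{-1}v}.$$
Over all columns $v$, the numerators sum to $\sum y_i'^2$ and the denominators sum to $\sum y_i'\le2$. So some ratio is at least $\sum y_i'^2/2$. For that column the trace is at most $\sum y_i\le1$. ∎

Taking $M=C_S$ and $j=u-1$, and using $\|C_S\|\le1$ and $\|C_S\|_F^2\le k\ell$, gives (3).

Put $\delta=\theta^\circ-\hat\theta$ and $\eta^\circ=\langle x^\circ,\theta^\circ\rangle$. On each of folds 1 to 6, define $\varepsilon_i=Y_i-\psi'(\eta_i)$, and define $\zeta$ by
$$\mathbf Y-\psi'(\mathbf X\hat\theta)=\varepsilon+W\mathbf X\delta+\zeta.\tag{5}$$

**Lemma 2.** *There is an event $\mathcal E$ of probability $1-O(1/n)$ on which $\|\delta\|^2\lesssim p_0/n$, and $\|\zeta\|\lesssim1$ on all six folds.*

*Proof.* By (C2) and the Paley–Zygmund and Markov inequalities, there are $c_0,K_0>0$ such that
$$\Pr\{|\langle x^\circ,\vartheta\rangle|\le K_0,\ c_0\le|\langle x^\circ,v\rangle|\le K_0\}\ge c_0\qquad\text{whenever }\|\vartheta\|\le2,\ \|v\|=1.\tag{6}$$
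Take $\vartheta=\theta^\circ$, which has $\|\theta^\circ\|^2\le3$. As $v$ ranges over one sphere of $\mathcal K$, these events have VC dimension $O(p_0)$. By (F4), a union bound and (C3), with probability $1-O(1/n)$ they all have frequency at least $c_0/2$ on fold 0.

Since $\|\delta\|\le4$ and $\psi''$ is bounded below on $[-5K_0,5K_0]$, it follows that the average loss at $\hat\theta$ exceeds its linearization at $\theta^\circ$ by at least $c\|\delta\|^2$. As $\theta^\circ$ is feasible,
$$c\|\delta\|\le\sup_{v\in\mathcal K}\frac1n\sum_i\{Y_i-\psi'(\eta_i^\circ)\}\langle x_i^\circ,v\rangle .$$
The summands have bounded $\psi_1$ norm. Their mean is $O(n^{-1/2})$, because $\|\eta-\eta^\circ\|_{\psi_2}\le\kappa n^{-1/2}$. By (F1) and (F2), the supremum is $O(\sqrt{p_0/n})$ with probability $1-O(1/n)$.

Next, $|\zeta_i|\le\kappa|\eta_i-\eta_i^\circ|+\kappa\langle x_i^\circ,\delta\rangle^2$. Condition on fold 0, with $\|\delta\|^2\lesssim p_0/n\le n^{-1/2}$. Then $E\zeta_i^4\lesssim n^{-2}$. So $\|\zeta\|^2$ has mean $O(1)$ and variance $O(1/n)$, and Chebyshev's inequality completes the proof. ∎

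Define the cost of a matrix $L$ at level $g$ by
$$e_g(L,h)=\frac1n\Big\{\|LL^T\|_F\sqrt{N_gh}+\|L\|^2\big(\sqrt{N_g\operatorname{rank}(L)}+h\big)\Big\}.$$

**Lemma 3.** *Let $g\le G$ and $1\le h\le n$. Let $L_1,\dots,L_M$ be determined by folds other than the two used by $T_h$, with $N_g\operatorname{rank}(L_i)\le n$. On $\mathcal E$, outside an event of probability $O(Me^{-h})$,*
$$\Big|T_h(L_1,\dots,L_M;t^{(g)})-\Big\|\sum_iL_i\Theta_g-t^{(g)}\Big\|_F\Big|\lesssim\sum_i\sqrt{e_g(L_i,h)} .$$

*Proof.* Condition on the other folds. We first consider one matrix $L$ and one fold.

*Feasibility.* Let $\Sigma=E\{\psi''(\langle x^\circ,\hat\theta\rangle)x^\circ x^{\circ T}\}$, with $\hat\theta$ held fixed. By (6), $\|\Sigma^{-1}\|\lesssim1$. Put $V_0=U^T\Sigma^{-1}\mathbf X^T/n$. For unit vectors $y,y',v$, both $n\,y^TV_0V_0^Ty'$ and $y^TV_0W\mathbf Xv$ are means of $n$ i.i.d. variables with bounded $\psi_1$ norm. The second has expectation $y^TU^Tv$. Since $R+h+p_0\le3n$, (F1) and (F2) show that $V_0$ satisfies (1) with probability $1-O(e^{-h})$. On this event $V$ also satisfies (1).

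*Bias.* Since $\bar L=\bar LUU^T$, (5) gives
$$\hat\mu(L)-L\Theta_g=\bar LUV\varepsilon+\bar LU\{(VW\mathbf X-U^T)\delta+V\zeta\}.$$
The last term does not involve the responses of the fold. As $\delta$ is a multiple of a vector in $\mathcal K$, its squared norm on $\mathcal E$ is at most a constant times
$$\|L\|^2\Big\{\frac{(R+h+p_0)p_0}{n^2}+\frac1n\Big\}\lesssim\|L\|^2\,\frac{\sqrt R+h}{n}\le e_g(L,h).$$
Here we used $p_0\le\sqrt n$ and $R\le n$.

*Noise.* Let $\|\Gamma\|_4=\|\Gamma\Gamma^T\|_F^{1/2}$ denote the Schatten 4-norm. By (1), the matrix $\Gamma=\bar LUV$ satisfies $\|\Gamma\|^2h+\|\Gamma\|_4^2\sqrt h\lesssim e_g(L,h)$.

*Conclusion.* Put $z=\sum_iL_i\Theta_g-t^{(g)}$ and $\bar e=\{\sum_i\sqrt{e_g(L_i,h)}\}^2$. By the triangle inequality, the two vectors in the definition of $T_h$ have the form $z+b_j+\Gamma_j\varepsilon^{(j)}$, $j=1,2$, with
$$\|b_j\|^2+\|\Gamma_j\|^2h+\|\Gamma_j\|_4^2\sqrt h\lesssim\bar e .$$
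Condition also on the covariates. Apply (F3) to the two linear terms of the inner product, and to $\varepsilon^{(1)T}\Gamma_1^T\Gamma_2\varepsilon^{(2)}$. The latter has mean zero, and $\|\Gamma_1^T\Gamma_2\|_F\le\|\Gamma_1\|_4\|\Gamma_2\|_4$. With probability $1-O(e^{-h})$ we obtain
$$\big|T_h^2-\|z\|^2\big|\lesssim\|z\|\sqrt{\bar e}+\bar e .$$
If $\|z\|^2\ge\bar e$, divide by $T_h+\|z\|$. Otherwise both $T_h$ and $\|z\|$ are $O(\sqrt{\bar e})$. ∎

**Lemma 4.** *Let $C$ be an $(r,\ell)$-matrix. On $\mathcal E$, outside an event of probability $O(e^{-3\Lambda})$, the output of Algorithm 1 satisfies*
$$\|(C-L_1-L_2)\Theta_g\|_F^2+e_g(L_1,5\Lambda)+e_g(L_2,5\Lambda)\lesssim\Lambda\phi_g(r,\ell),$$
*and $N_g\operatorname{rank}(L_i)\le n$. For $g>G$ there is no exceptional event. Moreover, $\sum_gw_g\phi_g(r,\ell)\lesssim\Lambda\Phi(r,\ell)$.*

*Proof.* Drop the subscript $g$, and let $S_0$ be the set of active curves.

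*High levels.* If $g>G$, then $E\le1/n$, so $\phi=\tau_1E$. Also $\|C\Theta\|_F^2\le\|C_{S_0}\|^2E\le\tau_1E$, as required. The terms $w_g\tau_1E_g$ decrease geometrically and $G\lesssim\log n$, which proves the last assertion.

*Choice of $u$.* Let $g\le G$. We have $F(k)\le k\ell(\sqrt N+1)/n\le2k\sqrt N/n$. So if Step 1 finds no $u$, then $r<k^2$ and $\phi\ge\lfloor\sqrt r\rfloor\sqrt N/n$. In that case $rN\le n$ by (C3), the bias is zero, and $e(C,5\Lambda)\lesssim\Lambda\sqrt{rN}/n\lesssim\Lambda\phi$.

Otherwise $F(u)\le2\min\{u\sqrt N/n,F(u)\}$. If $u>1$, minimality gives $F(u-1)>(u-1)\sqrt N/n$. Hence
$$F(u)\le2\phi,\qquad (u-1)\sqrt N/n\le\phi.\tag{7}$$
All matrices below have rank at most $2k$, and $h\le5p_0$. So Lemma 3 applies to them.

*Screening.* Put $S_1=S_0\setminus\hat S$, $A_1=A(S_1)$ and $\mu=(C-C_{\hat S})\Theta=C_{S_1}\Theta$. We claim that
$$\|P_{A_1}^\perp\mu\|_F^2=\|R_{S_1}\Theta\|_F^2\lesssim\Lambda F(u)\lesssim\Lambda\phi.\tag{8}$$
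If $\tau_uE\le f(u)$, this follows from (3). Otherwise $F(u)=f(u)$. By (3), $\|R_SR_S^T\|_F\le\|R_S\|\|R_S\|_F\le\sqrt{2\tau_uk\ell}$. Since also $\tau_u\le\sqrt{\tau_uk\ell}$,
$$e(R_S,5k\Lambda)\lesssim\frac{k\sqrt{\ell\tau_uN\Lambda}+\tau_u\sqrt{Nk}+\tau_uk\Lambda}{n}\lesssim\Lambda f(u).\tag{9}$$
There are at most $e^{k\Lambda}$ sets $S$. So, outside probability $O(e^{-4\Lambda})$, every statistic in Step 2 is within $O(\sqrt{\Lambda f(u)})$ of $\|R_S\Theta\|_F$.

If $S\cap S_0=\emptyset$, then $R_S\Theta=0$. The criterion of Step 2 is therefore $O(\sqrt{\Lambda f(u)})$ at $S_0$, and hence also at its minimizer $\hat S$. Taking $S=S_1$ in the criterion at $\hat S$ proves (8).

*Projection.* We claim that $\|P_{\tilde A}^\perp\mu\|_F^2\lesssim\Lambda\phi$. For $u=1$ this is (8). Let $u>1$. The matrices in Step 3 have norm at most 1 and rank at most $u-1$. Their cost is $O(\Lambda(u-1)\sqrt N/n)$, which is $O(\Lambda\phi)$ by (7). There are at most $e^{2(u-1)\Lambda}$ of them, and they are determined by folds 0 to 2. So, outside probability $O(e^{-3\Lambda})$, all statistics in Step 3 have error $O(\sqrt{\Lambda\phi})$.

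For every $A$, $\|(P_{A_1\cup A}-P_{A_1})\mu\|_F\le\|P_{A_1}^\perp\mu\|_F$. By (8), the criterion of Step 3 is $O(\sqrt{\Lambda\phi})$ at $A_1$, and hence also at $\tilde A$. Taking $A=A_1$ in the criterion at $\tilde A$ gives
$$\|P_{\tilde A}^\perp\mu\|_F\le\|(P_{\tilde A\cup A_1}-P_{\tilde A})\mu\|_F+\|P_{A_1}^\perp\mu\|_F\lesssim\sqrt{\Lambda\phi}.$$

*Output.* We have $(C-L_1-L_2)\Theta=P_{\hat A}^\perp\mu$ and $\hat A\supset\tilde A$, which bounds the bias. The matrix $L_1$ has norm at most 1 and rank at most $2(u-1)$, so its cost is $O(\Lambda\phi)$ by (7). If $\tau_uE\le f(u)$, then $L_2=0$. Otherwise $L_2=P_{\hat A}^\perp R_{\hat S}$, and its cost is $O(\Lambda\phi)$ by (9) and (7). ∎

For the lower bounds, let the coordinates of $x$ be independent standard normal. Let $l_\theta$ be the likelihood ratio of one observation under $\theta$ with respect to $\theta=0$.

**Lemma 5.** *If $\|\theta\|=\|\theta'\|$ is below a small constant, then $|E_0(l_\theta l_{\theta'})-1|\lesssim|\langle\theta,\theta'\rangle|+\|\theta\|^4$.*

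*Proof.* Put $\eta=\langle x,\theta\rangle$ and $\eta'=\langle x,\theta'\rangle$. Integrating over $Y$ gives $E_0(l_\theta l_{\theta'})=Ee^\chi$, where
$$\chi=\psi(\eta+\eta')-\psi(\eta)-\psi(\eta')+\psi(0)=\int_0^\eta\!\!\int_0^{\eta'}\psi''(y+y')\,dy'\,dy .$$
By (C1), $|\chi|\le\kappa|\eta\eta'|$ and
$$\chi=\psi''(0)\eta\eta'+\tfrac12\psi'''(0)\eta\eta'(\eta+\eta')+O(\eta^4+\eta'^4).$$
The cubic term has mean zero, so $E\chi=\psi''(0)\langle\theta,\theta'\rangle+O(\|\theta\|^4)$. Finally, $E|e^\chi-1-\chi|\le E(\chi^2e^{|\chi|})\lesssim\|\theta\|^4$. ∎

## B Main proofs

**Proof of Theorem 1.** Apply Lemma 4, and then Lemma 3 on folds 5 and 6. With probability $1-O(1/n)$, simultaneously for all $g$,
$$\big|T^{(g)}-\|C\Theta_g-t^{(g)}\|_F\big|^2\lesssim\Lambda\phi_g(r,\ell).$$
By the triangle inequality in the weighted sequence space and the last part of Lemma 4,
$$\big|T-\|C\beta-t\|_w\big|^2\lesssim\Lambda\sum_gw_g\phi_g(r,\ell)\lesssim\Lambda^2\Phi(r,\ell).\qquad∎$$

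**Proof of Theorem 2.** Fix a $(\xi,b,r')$-pattern, a level $g$ and an integer $u\le k\wedge\sqrt{r'}$. Write $N=N_g$, $E=E_g$ and $\ell=1/b$. For a small constant $c_1$, put
$$D=\Big\lfloor b\wedge\frac ku\Big\rfloor,\qquad \gamma=c_1\min\Big\{\sqrt{N/D}+1,\ \frac{b\sqrt N}{D^2},\ \frac{nE}{uD}\Big\}.$$

*Step 1: the prior.* Among the rows of the pattern, fix $u$ disjoint groups of size $\lfloor r'/u\rfloor\ge u$. In each $B_i$, fix $D$ disjoint cells of size $\lfloor b/D\rfloor$. Make the following choices uniformly and independently.

* Choose one row from each group.
* For each chosen row $i$, choose one column from each cell of $B_i$, and a vector $\sigma_i\in\{-1,1\}^N$.

For each column $j$ chosen in $B_i$, let row $j$ of $\Theta_g$ be $\operatorname{sign}(C_{ij})\sqrt{\gamma/(nN)}\,\sigma_i^T$. All other coordinates of $\theta$ are zero.

There are $uD\le k$ active curves, and $\|\theta\|^2=uD\gamma/n\le c_1E$. So $\theta$ lies in the parameter space. Moreover,
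$$\|\theta\|^2\le2c_1/\sqrt n.\tag{10}$$
For $g\le G$ this follows from $\gamma\le2c_1\sqrt N$ and (C3). For $g>G$ it follows from $E\le1/n$.

*Step 2: separation.* For a chosen row $i$, row $i$ of $C\Theta_g$ equals $y+y'$. Here $y$ is the contribution of $B_i$, and $\|y\|^2\ge\xi^2D^2\gamma/n$. Replacing $\sigma_i$ by $-\sigma_i$ changes $y$ to $-y$ and leaves $y'$ unchanged. So $\|y+y'\|\ge\|y\|$ with probability at least $1/2$. By Markov's inequality, there is an event $\mathcal A$ of probability at least $1/3$ on which this holds for at least $u/4$ chosen rows. On $\mathcal A$,
$$\|C\Theta_g\|_F^2\ge\frac{u\xi^2D^2\gamma}{4n}=\frac{c_1\xi^2b}{4}\min\Big\{\frac{uD(\sqrt{ND}+D)}{bn},\ \frac{u\sqrt N}{n},\ \frac{DE}{b}\Big\}.$$
We have $D/b\ge\tau_u/2$. If $k/u\le b$, then $uD\ge k/2$, and the first term is at least $f_g(u)/4$. Otherwise $D=b$, and the first term exceeds the second. Thus, on $\mathcal A$,
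$$\|C\beta\|_w^2\ge\frac{c_1}{16}\,\xi^2b\,w_g\min\{u\sqrt N/n,\ F_g(u)\}.\tag{11}$$

*Step 3: the overlap.* For independent draws $\theta,\theta'$ from the prior, $\Omega=n\langle\theta,\theta'\rangle$ is distributed as
$$\frac\gamma N\sum_{i=1}^uI_iO_i\sum_{l=1}^N\epsilon_{il}.\tag{12}$$
All variables here are independent. The $\epsilon_{il}$ are uniform signs. The indicator $I_i$, that both draws choose the same row in group $i$, has mean at most $1/u$. The number $O_i\le D$ of common columns is binomial, with mean $\bar O\le2D^2/b$.

Let $\Omega_*$ be the value of $\Omega$ for $c_1=1/16$, and take this value of $c_1$ until (13). Then
$$Ee^{\Omega_*}\le\exp(Ee^{\Xi}-1),\qquad \Xi=N\log\cosh(\gamma O_1/N)\le\min\Big\{\frac{\gamma^2O_1^2}{2N},\ \gamma O_1\Big\}.$$
If $D\le N$, then $\gamma^2\le N/D$, and if $D>N$, then $\gamma\le1$. In both cases $\Xi\le O_1$. When $O_1\le8\bar O$, we have $\gamma O_1\le\sqrt N$, so $\Xi\le1/2$. Therefore
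$$Ee^\Xi\le e^{1/2}+Ee^{2O_1-8\bar O}\le e^{1/2}+e^{(e^2-9)\bar O}\le3 .$$
Since $\Omega_*$ is symmetric,
$$Ee^{|\Omega_*|}\le2e^2.\tag{13}$$
For general $c_1$ we have $\Omega=16c_1\Omega_*$.

*Step 4: indistinguishability.* Condition the prior on $\mathcal A$. By Lemma 5 and (10), the chi-square divergence of the resulting mixture from the law at $\theta=0$ is
$$E\big[\{E_0(l_\theta l_{\theta'})\}^{7n}-1\ \big|\ \theta,\theta'\in\mathcal A\big]\le9\,E\big\{e^{K|\Omega|+Kc_1^2}-1\big\}\le9\big\{e^{Kc_1^2}(2e^2)^{16Kc_1}-1\big\}.$$
The last step uses (13) and Jensen's inequality, for $16Kc_1\le1$. For small $c_1$ the bound is at most $1/4$. The total variation distance is then at most $1/4$, so the two errors of any test sum to at least $3/4$. Maximizing (11) over $u$, $g$ and the pattern gives $\rho(C,0)^2\ge c\Psi(C)$.

Finally, $C^{r,b}$ is an $(r,1/b)$-matrix with a $(b^{-1/2},b,r)$-pattern. Together with Theorem 1, this proves the second assertion. ∎

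**Proof of Remark 1.** Draw an $r\times N_g$ matrix $\Gamma$ from the prior above for the $(1,1,r)$-pattern of $I_r$, and put $\Theta_g=C^T\Gamma$. There are at most $m\le k$ active curves, inner products are preserved, and $C\Theta_g=\Gamma$. So the same proof gives $\rho(C,0)^2\gtrsim\Phi(r,1)$. The upper bound is Theorem 1 with $\ell=1$. Since $r\le k$, (2) gives $\phi_g(r,1)=\min\{\lfloor\sqrt r\rfloor\sqrt{N_g}/n,E_g\}$, and balancing the two terms gives the stated orders. ∎

**Proof of Corollary 1.** (i) For $u\le k$ we have $\ell\le\tau_u$, so $f_0(u)\le2k\sqrt N\tau_u/n\le\tau_u$. Thus $F_0=f_0$. Let
$$\bar f(u)=\ell k^{3/2}\sqrt{N/u}+\ell k^2/u .$$
For $u\ge k\ell$ we have $nf_0(u)=\bar f(u)$. For $u<k\ell$, both exceed $u\sqrt N$. Hence $n\Phi=\max_u\min\{u\sqrt N,\bar f(u)\}$. The two functions cross at $u_0\asymp k\ell^{2/3}+k\ell^{1/2}N^{-1/4}\lesssim k$. The maximum over $1\le u\le k\wedge\sqrt r$ is therefore of order $\min\{\sqrt{rN},u_0\sqrt N,\bar f(1)\}$.

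(ii) Fix $u\le k$. Put $a_u=\min\{u,k\sqrt{\ell\tau_u}\}$ and $D=\tau_u/\ell\in[1,k]$. The quantity $\min\{u\sqrt{N_g}/n,f_g(u)\}$ increases with $g$, and it is of order $a_u\sqrt{N_g}/n$ when $N_g\ge D$. The latter expression equals $\tau_uE_g$ when $N_g^{2\bar\omega+1/2}=n\tau_u/a_u$. This value of $N_g$ is at least $D$, because
$$n\tau_u/a_u\ge n\sqrt D/k\ge D^{2\bar\omega+1/2}.$$
Since $w_g$ is nondecreasing and $w_gE_g$ decreases, the supremum over $g$ is of order
$$n^{-\nu}a_u^\nu\tau_u^{1-\nu}=n^{-\nu}\min\{u^\nu,\ u^{2\nu-1}(k\ell)^{1-\nu},\ \ell k^{1+\nu/2}u^{\nu/2-1}\}.$$
The break points are $u=k\ell$ and $u=k\ell^{2/3}$. The expression peaks at the second when $\nu\ge1/2$, and at the first when $\nu<1/2$. Maximizing over $1\le u\le k\wedge\sqrt r$ gives the two formulas. ∎

**Proof of Theorem 3.** Partition the nonzero entries of $C$ among $\Delta$ matrices, each with at most one nonzero entry per column. Let $\xi_0=\max_{i,j}|C_{ij}|$. We split each of these matrices further.

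Let $\xi\in\{2^{-i}\xi_0:0\le i\le\lceil\log_2d\rceil\}$, and let $b\le d$ be a power of two. Form a piece from the entries with absolute value in $[\xi,2\xi)$ that lie in rows having between $b$ and $2b-1$ such entries. Suppose that the piece has $r'\ge1$ nonzero rows. They have disjoint supports, so $C$ has a $(\xi,b,r')$-pattern. The piece has squared operator norm at most $8\xi^2b$ and squared column norms at most $4\xi^2$. It is therefore $\sqrt{8\xi^2b}$ times an $(r',1/b)$-matrix.

The remaining entries are smaller than $\xi_0/d$. They form $\xi_0$ times an $(r,d^{-2})$-matrix. Since $F_g$ is nonincreasing and $k\le d$,
$$\phi_g(r,d^{-2})\le\min\{2\sqrt{N_g}/n,E_g\}\le2\phi_g(1,1).$$
Also, $C$ has a $(\xi_0,1,1)$-pattern.

We have thus written $C=\sum_{i=1}^Mz_iC_i$ with $M\lesssim\Delta\Lambda^2$, where $C_i$ is an $(r_i,\ell_i)$-matrix and $z_i^2\Phi(r_i,\ell_i)\le8\Psi(C)$. At each level, run Algorithm 1 on every $C_i$ and multiply its two outputs by $z_i$. Define $T'$ as in Section 2.4, using the list of all $2M$ matrices.

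The exceptional events in Lemmas 3 and 4 have total probability $O\{(G+1)Me^{-3\Lambda}\}=O(1/n)$, because $\Delta\le d$. Outside them, on $\mathcal E$, the error at level $g$ is at most a constant times $\sum_iz_i\sqrt{\Lambda\phi_g(r_i,\ell_i)}$. By the Cauchy–Schwarz inequality,
$$\big|T'-\|C\beta-t\|_w\big|^2\lesssim M\Lambda\sum_iz_i^2\sum_gw_g\phi_g(r_i,\ell_i)\lesssim M^2\Lambda^2\Psi(C)\lesssim\Delta^2\Lambda^6\Psi(C).$$
The lower bound is Theorem 2. ∎

**Proof of Theorem 4.** (i) Use the prior of Step 1 in the proof of Theorem 2, for the $(b^{-1/2},b,r)$-pattern, but with
$$D=\lfloor k\wedge\sqrt b\rfloor,\qquad u=\lfloor(k/D)\wedge\sqrt r\rfloor,\qquad\gamma=c_1\sqrt{N/Q}.$$
Then $uD\le k$ and (10) holds. Moreover, $\|C\Theta_0\|_F^2=uD^2\gamma/(bn)\gtrsim c_1\Phi_{\rm low}/\sqrt Q$.

In (12) we now have $\bar O\le2$. Hence $E\exp(\sum_iI_iO_i)\le\exp(Ee^{O_1}-1)$ is bounded by an absolute constant. Khintchine's inequality, applied given the $I_i$ and $O_i$, shows that for $j\le Q$,
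$$(E|\Omega|^j)^{1/j}\lesssim\gamma j^{3/2}/\sqrt N\le c_1j .$$

Let $l_{\theta,i}$ be $l_\theta$ evaluated at observation $i$. Expand $\prod_il_{\theta,i}=\sum_I\prod_{i\in I}(l_{\theta,i}-1)$. Under $\theta=0$, terms with different $I$ are orthogonal, and those with $|I|>Q$ are orthogonal to $H$. By the Cauchy–Schwarz inequality and Lemma 5,
$$\frac{(E_\pi H-E_0H)^2}{\operatorname{var}_0H}\le\sum_{j=1}^Q\binom{7n}{j}E\{E_0(l_\theta l_{\theta'})-1\}^j\le\sum_{j=1}^Q\frac{E(K|\Omega|+Kc_1^2)^j}{j!}\le\sum_{j\ge1}(K'c_1)^j .$$
This is at most 1 for small $c_1$.

(ii) Put $\epsilon^2=\Lambda\sqrt N/n$. If $\sqrt r\le k\sqrt\ell$, return $(C,0)$. Its cost is $O(\sqrt r\,\epsilon^2)=O(\Lambda\Phi_{\rm low})$.

Otherwise let $u=\lceil k\sqrt\ell\rceil$. By Lemma 3 with $h=5\Lambda$, folds 1 and 2 estimate the norms of all rows of $\Theta_0$ with error $O(\epsilon)$, with probability $1-O(1/n)$. Let $\hat S$ consist of the $k$ curves with the largest estimates. If an active curve is missed, then $\hat S$ contains an inactive one, so the missed curve has norm $O(\epsilon)$. The rows $\mu_i$ of $\mu=(C-C_{\hat S})\Theta_0$ therefore satisfy $\sum_i\|\mu_i\|\lesssim k\sqrt\ell\,\epsilon$.

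Estimate every $\|\mu_i\|$ in the same way on folds 3 and 4. Let $\tilde A$ contain one column from each of the $u-1$ blocks with the largest estimates. Every other row has norm at most $u^{-1}\sum_i\|\mu_i\|+O(\epsilon)=O(\epsilon)$. Hence
$$\|P_{\tilde A}^\perp\mu\|_F^2\lesssim\epsilon^2\min\{k\sqrt\ell,\ k^2\ell\}=\Lambda\Phi_{\rm low}.$$
As in Lemma 4, the outputs of Step 4 have costs $O\{(u-1)\epsilon^2\}$ and $O\{\Lambda f_0(u)\}=O(\epsilon^2k^2\ell/u)$. Both are $O(\Lambda\Phi_{\rm low})$. Lemma 3 on folds 5 and 6 completes the proof. ∎
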